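\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\Fn}{\mathbf{Fn}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Cons}{\mathbf{Cons}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\Err}{\mathbf{Err}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\CalL}{\mathcal{L}}
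\newcommand{\CalK}{\mathcal{K}}
\newcommand{\CalA}{\mathcal{A}}
\newcommand{\CalB}{\mathcal{B}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ps}{\mathrm{pos}}
\newcommand{\ngt}{\mathrm{neg}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\ext}{\sqsubseteq}

\title[How Well Must a Learner Fit Its Data?]{Learning from Informant:\\ How Well Must a Learner Fit Its Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learner in the limit loses power when each of its hypotheses has to agree with all labeled data seen so far. We determine the effect of asking for less. A \emph{fitting requirement} specifies which errors are permitted on which samples. For all requirements that depend on the positions of the data and the kinds of errors, and for all that depend on the confusion matrix, one combinatorial condition characterizes the inclusions between the resulting learning criteria.

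\smallskip
The requirements on the confusion matrix form the lattice of non-empty downward closed subsets of $(\N\cup\{\infty\})^2$. In particular, a training accuracy of one percent is as hard to guarantee as one of ninety-nine percent. The power of consistent learning determines the admitted orders of presentation up to a finite part. Every such requirement that costs any learning power destroys both normal forms known for delayable criteria.

\smallskip
Finally, under a requirement that ignores labels, learners can be made \emph{conservative} if and only if the requirement is equivalent to full consistency. The case of the trivial requirement refutes the conservative normal form stated by Aschenbach, K\"otzing and Seidel.
\end{abstract}

\maketitle

\section{Introduction}

In the model of \emph{learning from informant} of \cite{Gol67}, a computable learner is told, one number at a time, which natural numbers belong to an unknown language and which do not. After each datum it conjectures a program enumerating the language. It succeeds, in the sense of \emph{$\Ex$-learning}, if its conjectures converge to a correct one.

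It seems harmless to demand that every conjecture be \emph{consistent}, that is, have training error zero. It has been known since the 1970s that this demand makes some learning tasks unsolvable \cite{Bar74,BB75,Wie76}. In their study of learning from informant, Aschenbach, K\"otzing and Seidel \cite{AKS18} single out consistency as the one common restriction that is not \emph{delayable}: it can be lost when hypotheses are output late. For delayable criteria they prove that learners may be assumed total and that the order of presentation is irrelevant. They show that both normal forms fail for consistency, and they conjecture that delayability is the structural property behind this difference.

Between consistency and no requirement at all lie many natural demands. One may allow five errors, prescribe an accuracy or a recall, excuse the most recent data, or ask for consistency only when the data arrive in a favorable order. None of these demands is delayable. We give their complete map.

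\begin{example}
Suppose a learner $M$ guarantees that its hypothesis is right on at least one percent of its input, whichever examples of the target it receives. Say $M$ conjectures $h$ on $\ell$ examples and retains $h$ when any selection of the later examples is added. One such selection consists of exactly the later examples that $h$ misclassifies. By the guarantee, there are at most $99\ell$ of them.

We cannot compute this selection, but we can run $M$ on all selections. A second learner can therefore memorize the data until the bound on the errors has become negligible, and only then adopt $h$. In this way it reaches a training accuracy of ninety-nine percent.

If $M$ gives its guarantee only for data presented in increasing order without gaps, the argument is not available. We will see that in this case different accuracies yield different learning criteria.
\end{example}

\subsection{Our Contributions}

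A \emph{fitting requirement} is a decidable rule saying on which subsets of a labeled sample the hypothesis may err. It is \emph{positional} if it looks only at which numbers were presented, which are false negatives and which are false positives. It is \emph{symmetric} if it looks only at the confusion matrix.

Our main result, Theorem~\ref{thm:main}, says that the argument in the example is the only way to improve the fit of a learner. Every learner meeting $\F$ can be replaced by one meeting $\G$ if and only if $\G$ eventually permits each pattern of errors that $\F$ permits on all subsamples. Whenever this condition fails, a collection of recursive languages separates the two criteria. Together with Theorem~\ref{thm:types}, this compares any two positional or symmetric requirements, for partial and for total learners. We use it to answer four questions.

\begin{enumerate}[label=\arabic*.]
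\item \emph{Which measures of training error differ in learning power?} The symmetric requirements correspond exactly to the non-empty downward closed subsets of $(\N\cup\{\infty\})^2$ (Theorem~\ref{thm:types}). Figure~\ref{fig:map} shows a part of this lattice.
\item \emph{How does consistent learning depend on the order of presentation?} We describe the admitted orders by an antimatroid. Inclusion of learning power is then reverse inclusion of antimatroids, up to a finite part (Theorem~\ref{thm:orders}). Two computable orders give incomparable criteria unless they agree almost everywhere.
\item \emph{Is delayability the dividing line for the two normal forms?} For these requirements it is. Each of them is either equivalent to the trivial requirement, which is the only delayable one, or violates both normal forms (Theorem~\ref{thm:delay}).
\item \emph{When can learners be made conservative, so that they only abandon hypotheses contradicted by the data?} Among the requirements that ignore labels, exactly those equivalent to full consistency allow this (Theorem~\ref{thm:conv}).
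\end{enumerate}

The last answer contradicts the equality $[\Inf\Ex]=[\Inf\Conv\SDec\Ex]$ on which the main theorem of \cite{AKS18} rests. Proposition~\ref{prop:counter} gives an explicit counterexample, and after it we locate the gap in the earlier proof.

\begin{figure}[h]
\centering
\begin{tikzpicture}[box/.style={draw=lightgray,line width=2pt,rounded corners,inner sep=4pt}]
\node[box] (t) at (0,0) {no requirement};
\node[box] (r) at (-2.6,-1) {recall $\geq\theta$};
\node[box] (p) at (2.6,-1) {precision $\geq\theta$};
\node[box] (a) at (0,-2) {accuracy $\geq\theta$, \quad $F_1$-score $\geq\theta$, \quad at most $\sqrt d$ errors on $d$ data};
\node[box] (e2) at (0,-3.2) {at most two errors};
\node[box] (e1) at (0,-4.1) {at most one error};
\node[box] (c) at (0,-5) {consistency};
\draw (t)--(r)--(a)--(p)--(t);
\draw[dotted,thick] (a)--(e2);
\draw (e2)--(e1)--(c);
\end{tikzpicture}
\caption{Some symmetric requirements. Learning power increases strictly along the lines from bottom to top. The requirements in one box are equivalent, for all rational $\theta$ with $0<\theta<1$.}
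\label{fig:map}
\end{figure}

\subsection{More Connections to Prior Research}

Maps of delayable restrictions are given in \cite{KP16} for learning from text and in \cite{Moh25} for behaviorally correct learning from informant. Variants of consistency have been compared one at a time, mostly for recursive functions; see the survey \cite{ZZ08}. For the influence of the order of presentation and of totality see \cite{JB81,WZ95}, and \cite{JS09} for partial identification. Hypotheses that may diverge on known data but not contradict them are studied in \cite{Ful88}. In \cite{Lu26} consistency has a different meaning, namely finitely many prediction errors.

Closest to our work is that of Akama and Zeugmann \cite{AZ08}. They excuse the last $\delta$ data, prove a strict hierarchy in $\delta$, and show that it suffices to fit the last datum not excused. In the models where the requirement is imposed on data from the target class, these results are instances of our criterion. They also treat requirements imposed on all inputs, which we do not.

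Several classical ideas enter our proofs. Locking sequences are due to \cite{BB75}, and the search for a least one follows \cite{Ful90}. Our separation adapts the moving anomalies of \cite{CS83}. Combining self-describing objects with a dense class goes back to \cite{Bar74,BB75,Wie76}, and we use the poisoning of hypotheses as in \cite{CK10}. For antimatroids see \cite{KLS91}; as models of admissible orders of instruction they are called learning spaces \cite{FD11}. According to \cite{AKS18}, a stricter form of conservativeness, in which only positive data justify a mind change, is claimed to be restrictive in \cite{OSW86}.

\subsection{Outline}

Section~\ref{sec:setting} contains the definitions and a normal form. The main theorem is proved in Section~\ref{sec:main}. Sections~\ref{sec:sym} and~\ref{sec:order} treat confusion matrices and orders of presentation. Section~\ref{sec:conv} deals with conservativeness, and Section~\ref{sec:fn} carries the classification over to function learning.

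\section{Informant Learning with Fitting Requirements}
\label{sec:setting}

We fix an acceptable numbering $\varphi$ and let $W_e=\dom(\varphi_e)$. The finite part of $W_e$ enumerated in $t$ steps is $W_e^t$. A \emph{language} is a recursively enumerable (r.e.) subset of $\N$. For a finite set $D$ we let $\ind(D)$ be a canonical index with $W_{\ind(D)}=D$. Intervals are intervals of natural numbers, and $X(x)\in\{0,1\}$ is the value of the characteristic function of $X$ at $x$.

\subsection{Informants and Learners}

A \emph{sample} is a finite partial function $s$ from $\N$ to $\{0,1\}$. We let $\ps(s)=s^{-1}(1)$ and $\ngt(s)=s^{-1}(0)$. For $X\subseteq\N$, the errors of $X$ on $s$ form the set
$$\err(s,X)=\{x\in\dom(s)\mid s(x)\neq X(x)\}.$$
If it is empty, we call $s$ a sample of $X$, or \emph{consistent} with $X$, and write $s\ext X$. For samples, $u\ext s$ means that $s$ extends $u$. A \emph{string} of length $n$ is a sample with domain $[0,n)$, also written as a binary word. The string of length $n$ consistent with $X$ is $X[n]$.

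An \emph{informant} for $L$ is an infinite sequence $I$ with range $\{(x,L(x))\mid x\in\N\}$. It is \emph{canonical} if $I(t)=(t,L(t))$ for all $t$. Its first $t$ entries are denoted by $I[t]$, and $\cnt(\sigma)$ is the sample formed by the entries of a finite sequence $\sigma$ of this kind.

A \emph{learner} $M$ is a partial computable function from finite sequences to $\N$. It \emph{$\Ex$-learns $L$ from $I$} if all hypotheses $h_t=M(I[t])$ are defined and converge to an index for $L$. It is \emph{conservative} ($\Conv$) on $I$ if $r\leq t$ and $\cnt(I[t])\ext W_{h_r}$ imply $h_r=h_t$. It is \emph{strongly decisive} ($\SDec$) on $I$ if $r\leq r'\leq t$ and $W_{h_r}=W_{h_t}$ imply $h_r=h_{r'}$.

As in \cite{AKS18}, $[\Inf\delta\Ex]$ consists of the collections $\CalL$ for which one learner $\Ex$-learns every $L\in\CalL$ from every informant for $L$, while satisfying the restrictions $\delta$ on these informants. A prefix $\R$ demands a total learner. We use the standard equality $[\Inf\Ex]=[\R\Inf\Ex]$, see \cite[Section~3]{AKS18}.

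\subsection{Fitting Requirements}

By a \emph{pattern} we mean a pair $(s,E)$ of a sample $s$ and a set $E\subseteq\dom(s)$ of errors. Its \emph{confusion matrix} $(p,n,a,b)$ counts true positives, true negatives, false negatives and false positives:
$$p=|\ps(s)\setminus E|,\quad n=|\ngt(s)\setminus E|,\quad a=|\ps(s)\cap E|,\quad b=|\ngt(s)\cap E|.$$

\begin{definition}
A \emph{fitting requirement} is a decidable set $\F$ of patterns that contains all $(s,\varnothing)$ and, together with $(s,E)$, all $(s,E')$ with $E'\subseteq E$. A learner \emph{satisfies $\F$} on $I$ if for all $t$ and $s=\cnt(I[t])$ we have
$$(s,\err(s,W_{h_t}))\in\F.$$
We call $\F$
\begin{enumerate}
\item \emph{label-blind}, if membership of $(s,E)$ depends only on $\dom(s)$ and $E$;
\item \emph{positional}, if it depends only on $\dom(s)$, $E$ and the labels of $s$ on $E$;
\item \emph{symmetric}, if it depends only on the confusion matrix.
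\end{enumerate}
\end{definition}

The smallest fitting requirement is consistency, $\Cons$. The largest is the set $\T$ of all patterns. Both are label-blind and symmetric.

\subsection{Orders of Presentation and Locks}

\begin{definition}
A \emph{curriculum} is a decidable antimatroid on $\N$. That is, it is a decidable family $\CalA$ of finite sets such that $\bigcup\CalA=\N$, the union of two members is a member, and every non-empty member has an element whose removal leaves a member.

An \emph{$\CalA$-informant} is an informant without repetitions such that $\dom(\cnt(I[t]))\in\CalA$ for all $t$. We write $\Inf_\CalA$ in place of $\Inf$ if only $\CalA$-informants are presented. For a fitting requirement $\F$ let
$$\F^\CalA=\F\cup\{(s,E)\mid \dom(s)\notin\CalA,\ E\subseteq\dom(s)\}.$$
\end{definition}

A computable permutation $\pi$ of $\N$ gives the curriculum of all sets $\{\pi(i)\mid i<n\}$, which we also denote by $\pi$. For the identity we write $\can$. Other curricula express rules such as ``$x$ may be presented once one of its prerequisites has been presented''. If $\F$ is positional or label-blind, so is $\F^\CalA$.

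A \emph{set-driven} learner is a partial computable function on samples, applied to $\cnt(I[t])$. A \emph{lock} for such a learner $M$ on $L$ is a string $\rho\ext L$ with $W_{M(\rho)}=L$ and $M(u)=M(\rho)$ whenever $\rho\ext u\ext L$. We call $M$ a \emph{normal $\F$-learner} for $\CalL$ if it has a lock on every $L\in\CalL$ and, for every sample $s$ of such an $L$, $M(s)$ is defined and $(s,\err(s,W_{M(s)}))\in\F$.

The next lemma turns a restriction on the informants into a fitting requirement. Applied to the curriculum of all finite sets, it also shows that normal learners suffice.

\begin{lemma}
\label{lem:normal}
For every fitting requirement $\F$ and curriculum $\CalA$ the following are equivalent.
\begin{enumerate}
\item $\CalL\in[\Inf_\CalA\F\Ex]$.
\item $\CalL$ has a normal $\F^\CalA$-learner.
\item $\CalL\in[\Inf\F^\CalA\Ex]$.
\end{enumerate}
The same holds if all learners are required to be total.
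\end{lemma}

\begin{proof}
Clearly (ii) implies (iii) and (iii) implies (i). Let $M$ witness (i).

If $D\subseteq D'$ are in $\CalA$, we can pass from $D$ to $D'$ within $\CalA$ by adding one element at a time: take such a chain from $\varnothing$ to $D'$ and form the unions with $D$. Moreover, every finite set is contained in a member of $\CalA$. Call a finite sequence of labeled numbers an \emph{$\CalA$-sequence} if it repeats no number and all its initial segments have their domain in $\CalA$. It follows that every $\CalA$-sequence consistent with $L$ extends to an $\CalA$-informant for $L$.

An $\CalA$-sequence $\sigma$ with $\cnt(\sigma)\ext s$ is \emph{stable in $s$} if $M(\sigma')=M(\sigma)$ for all $\CalA$-sequences $\sigma'$ extending $\sigma$ with $\cnt(\sigma')\ext s$. Only finitely many sequences are involved, and the maximal ones are stable. Let $N(s)=M(\sigma)$ for the stable $\sigma$ with least code. This computation halts if $s$ is a sample of some $L\in\CalL$, and it always halts if $M$ is total. If in addition $\dom(s)\in\CalA$, then $\sigma$ extends to an $\CalA$-sequence $\sigma'$ with $\cnt(\sigma')=s$, and $N(s)=M(\sigma')$. Hence $N$ satisfies $\F^\CalA$ on $\CalL$.

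Let $L\in\CalL$. Some $\CalA$-sequence consistent with $L$ is stable in all samples of $L$ that contain it. Otherwise we could alternately force a mind change and cover $[0,n)$ for $n=1,2,\ldots$, obtaining an $\CalA$-informant for $L$ on which $M$ does not converge. Let $\sigma$ be the least such sequence. Then $M(\sigma)$ is an index for $L$. Each smaller $\CalA$-sequence consistent with $L$ is unstable in some sample of $L$ containing it, and hence in all larger ones. Thus $L[n]$ is a lock for $N$ when $n$ is large.
\end{proof}

\section{Relations between Fitting Requirements}
\label{sec:main}

We first isolate the errors that cannot be exposed by running a learner on subsamples.

\begin{definition}
\label{def:order}
Let $\F,\G$ be fitting requirements, $(s,E)$ a pattern and $\rho,\tau$ strings.
\begin{enumerate}
\item $(s,E)$ is \emph{$\F$-tolerated above $\rho$} if $\rho\ext s$ and $(u,E\cap\dom(u))\in\F$ for all $u$ with $\rho\ext u\ext s$.
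\item $(s,E)$ \emph{lies beyond $\tau$} if $\tau\ext s$ and $E\cap\dom(\tau)=\varnothing$.
\item $\tau$ is \emph{$m$-rich} if it has at least $m$ zeros and at least $m$ ones.
\item We write $\F\preceq\G$ if for every string $\rho$ there is an $m$ such that $\G$ contains every pattern that is $\F$-tolerated above $\rho$ and lies beyond some $m$-rich string extending $\rho$.
\end{enumerate}
\end{definition}

For positional $\F$ and $\G$ the labels of that string are irrelevant. In this case ``$m$-rich'' may be replaced by ``of length at least $m$'' in (iv), and we will do so without comment.

\subsection{Improving the Fit}

The condition is sufficient for arbitrary fitting requirements.

\begin{proposition}
\label{prop:sim}
If $\F\preceq\G$, then $[\Inf\F\Ex]\subseteq[\Inf\G\Ex]$ and $[\R\Inf\F\Ex]\subseteq[\R\Inf\G\Ex]$.
\end{proposition}

\begin{proof}
Let $M$ be a normal $\F$-learner for $\CalL$. Fix an effective list of \emph{candidates}, consisting of all finite sets, all cofinite sets and all pairs $(\rho,\tau)$ of strings with $\rho\ext\tau$. A sample $s$ \emph{approves} a finite or cofinite set if it is consistent with it. It approves $(\rho,\tau)$ if $\tau\ext s$ and
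\begin{enumerate}[label=(\alph*)]
\item $M(u)=M(\rho)$ for all $u$ with $\rho\ext u\ext s$;
\item $\G$ contains every pattern $(u,E)$ with $u\ext s$ that lies beyond $\tau$ and is $\F$-tolerated above $\rho$.
\end{enumerate}
The hypothesis of a finite or cofinite set is a canonical index for it. The hypothesis of $(\rho,\tau)$ is an index, obtained by s-m-n, for
$$\ps(\tau)\cup\bigl(W_{M(\rho)}\setminus\dom(\tau)\bigr).$$
Let $N(s)$ be the hypothesis of the first candidate approved by $s$. The finite set $\ps(s)$ is always approved, and $M$ is only run on subsamples of $s$. Hence $N$ is defined on all samples of members of $\CalL$, and it is total if $M$ is.

Let $s$ be a sample of $L\in\CalL$. If $N$ selects a finite or cofinite set, it makes no error on $s$. If it selects $(\rho,\tau)$, its errors form the set $E=\err(s,W_{M(\rho)})\setminus\dom(\tau)$. For $\rho\ext u\ext s$, condition (a) gives $E\cap\dom(u)\subseteq\err(u,W_{M(u)})$. As $M$ satisfies $\F$, the pattern $(s,E)$ is $\F$-tolerated above $\rho$. By (b) it lies in $\G$.

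It remains to find a lock for $N$ on $L$. A violation of consistency, of (a) or of (b) persists in larger samples. So for each candidate there is an $n$ such that it is approved either by all or by none of the samples $s$ with $L[n]\ext s\ext L$. In the first case call it \emph{permanent}. The hypothesis of a permanent candidate is correct; for $(\rho,\tau)$ this holds because, by (a), $M(\rho)$ is the final hypothesis of $M$ on $L$.

A permanent candidate exists. If $L$ is finite or cofinite, take $L$. Otherwise take a lock $\rho$ for $M$ on $L$, the number $m$ provided by $\F\preceq\G$, and an $m$-rich $\tau$ with $\rho\ext\tau\ext L$. Therefore, for large $n$, the learner $N$ selects the first permanent candidate on all samples of $L$ extending $L[n]$.
\end{proof}

\subsection{Separating Collections}

The next lemma is the only step in the separation that needs an assumption on the requirements.

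\begin{lemma}
\label{lem:dense}
Let $\F$ and $\G$ be both positional or both symmetric, and let $\F\not\preceq\G$. Then there is a string $\rho$ such that beyond every string extending $\rho$ lies a pattern that is $\F$-tolerated above $\rho$ and not in $\G$.
\end{lemma}

\begin{proof}
Choose $\rho$ for which no $m$ as in Definition~\ref{def:order} exists, and let $\rho\ext\tau$. There is a pattern $(s',E)\notin\G$ that is $\F$-tolerated above $\rho$ and lies beyond a $|\tau|$-rich string $\tau'$ extending $\rho$. As $\tau'$ has enough zeros and ones, a permutation of $\dom(\tau')\setminus\dom(\rho)$ turns $\tau'$ into an extension of $\tau$. Let $s$ result from $s'$ by this permutation. Then $(s,E)$ lies beyond $\tau$. Its domain, its labels on $E$ and its confusion matrix are those of $(s',E)$, so $(s,E)\notin\G$.

Let $\rho\ext u\ext s$. In the positional case let $u'$ be the restriction of $s'$ to $\dom(u)$. In the symmetric case let $u'$ be the preimage of $u$ under the permutation. In either case $\rho\ext u'\ext s'$, and $(u',E\cap\dom(u'))\in\F$ implies $(u,E\cap\dom(u))\in\F$.
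\end{proof}

We now diagonalize against $\G$-learners. At any time only the labels on one error set are left open, while the opposing learner is being tested. The longer the test takes, the further out the next error set is placed. This keeps the errors from different tests from ever being open in the same sample.

\begin{proposition}
\label{prop:sep}
Let $\F$ and $\G$ be both positional or both symmetric, and let $\F\not\preceq\G$. Then some collection of recursive languages lies in $[\R\Inf\F\Ex]\setminus[\Inf\G\Ex]$.
\end{proposition}

\begin{proof}
Take $\rho$ from Lemma~\ref{lem:dense}, and let $(N_e)_{e\in\N}$ be an effective enumeration of all set-driven learners. For each $e$ we define a language $L_e$ block by block, omitting $e$ from the auxiliary notation.

The language $L_e$ begins with $\tau_0=\rho0^e1$. Suppose its initial string $\tau_k$, of length $n_k$, has been defined. Search for a pattern $(s_k,E_k)\notin\G$ that lies beyond $\tau_k$ and is $\F$-tolerated above $\rho$. Note that $E_k\neq\varnothing$. Let $t_k\in\N\cup\{\infty\}$ be the number of steps until both $N_e(\tau_k)$ and $N_e(s_k)$ have halted, and put
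$$n_{k+1}=\max(\dom(s_k))+2+t_k,\qquad B_k=[n_k,n_{k+1}).$$
For $x$ in the block $B_k$ let
$$L_e(x)=\begin{cases}
s_k(x),&\text{if }x\in\dom(s_k)\setminus E_k;\\
s_k(x),&\text{if }x\in E_k,\ t_k<\infty\text{ and }N_e(s_k)\neq N_e(\tau_k);\\
1-s_k(x),&\text{if }x\in E_k,\ t_k<\infty\text{ and }N_e(s_k)=N_e(\tau_k);\\
0,&\text{otherwise.}
\end{cases}$$
If $t_k<\infty$, continue with $\tau_{k+1}=L_e[n_{k+1}]$. Otherwise $B_k$ is the last block. For each block define a variant of $L_e$ by
$$V_{e,k}(x)=\begin{cases}
s_k(x),&\text{if }x\in\dom(s_k);\\
1,&\text{if }x\in B_k\setminus\dom(s_k);\\
L_e(x),&\text{otherwise.}
\end{cases}$$
It differs from $L_e$ only within $B_k$. Let $\CalL$ consist of all $L_e$ and all $V_{e,k}$.

Given $\tau_k$, whether $x<n_{k+1}$ is decided by a bounded simulation. So from $e$ and $x\geq n_0$ we can compute the $k$ with $x\in B_k$, together with $\tau_k$, $s_k$ and $E_k$. This yields $L_e(x)$ unless $x\in E_k$, in which case membership is semidecidable. Hence indices for $L_e$ and $V_{e,k}$ can be computed from $e$ and $k$. All these languages are recursive: if there is no last block, every computation we wait for halts, and otherwise they are finite or cofinite.

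\smallskip
\emph{A total $\F$-learner.} On a sample $u$ that extends no string $\rho0^e1$, let $M$ output $\ind(\ps(u))$. Otherwise $e$ is unique. Then $M$ finds the least $j$ with $\dom(u)\subseteq[0,n_{j+1})$ and compares $u$ with $L_e$ on $\dom(u)\setminus E_j$. If they agree, it outputs the index for $L_e$. If not, it outputs the index for $V_{e,k}$, where $B_k$ contains the least disagreement found. This learner is total.

Only samples extending $\tau_0$ need to be checked. On such samples of $L_e$ the output is always the index for $L_e$. So let $\tau_0\ext u\ext V_{e,k}$. If a disagreement is found, it lies in $B_k$, and $M$ outputs the index for $V_{e,k}$. This happens whenever $u$ contains the number $\max(\dom(s_k))+1$, so $M$ has a lock on $V_{e,k}$.

Suppose no disagreement is found, although $E=\err(u,L_e)$ is non-empty. Then $E\subseteq E_j\cap B_k$, and hence $j=k$. Thus $u$ contains no number beyond $B_k$. Nor does it contain a number from $B_k\setminus\dom(s_k)$, since that disagreement would have been found. Therefore $\rho\ext u\ext s_k$ and $E\subseteq E_k\cap\dom(u)$. As $(s_k,E_k)$ is tolerated, $(u,E)\in\F$.

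\smallskip
\emph{There is no $\G$-learner.} Otherwise, by Lemma~\ref{lem:normal}, some $N_e$ is a normal $\G$-learner for $\CalL$. Since $\tau_k\ext s_k\ext V_{e,k}$, every $t_k$ is finite. Choose $k$ such that $\tau_k$ extends a lock for $N_e$ on $L_e$. If $N_e(s_k)\neq N_e(\tau_k)$, then $s_k\ext L_e$ by construction, contradicting the choice of $k$. So $N_e(s_k)=N_e(\tau_k)$ is an index for $L_e$, and $\err(s_k,L_e)=E_k$. Hence $N_e$ violates $\G$ on the sample $s_k$ of $V_{e,k}$.
\end{proof}

The same construction determines the cost of totality.

\begin{proposition}
\label{prop:total}
Let $\G$ be positional or symmetric with $\T\not\preceq\G$. Then some collection of recursive languages lies in $[\Inf\Cons\Ex]\setminus[\R\Inf\G\Ex]$.
\end{proposition}

\begin{proof}
Carry out the last construction for $\F=\T$, but keep $L_e$ and the $V_{e,k}$ only if $N_e$ is total. The argument above excludes every total normal $\G$-learner. Modify $M$ so that it waits for $N_e(\tau_j)$ and $N_e(s_j)$ and then compares $u$ with $L_e$ on all of $\dom(u)$. On samples of the remaining languages this learner halts and is consistent, and it still has locks.
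\end{proof}

\subsection{Completing the Picture}

\begin{theorem}
\label{thm:main}
Let $\F$ and $\G$ be both positional or both symmetric. The following are equivalent.
\begin{enumerate}
\item $\F\preceq\G$.
\item $[\Inf\F\Ex]\subseteq[\Inf\G\Ex]$.
\item $[\R\Inf\F\Ex]\subseteq[\R\Inf\G\Ex]$.
\item Every collection of recursive languages in $[\R\Inf\F\Ex]$ lies in $[\Inf\G\Ex]$.
\end{enumerate}
Moreover, $[\Inf\F\Ex]\subseteq[\R\Inf\G\Ex]$ if and only if $\T\preceq\G$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sim}, (i) implies (ii) and (iii). Each of these implies (iv), which implies (i) by Proposition~\ref{prop:sep}. If $\T\preceq\G$, then
$$[\Inf\F\Ex]\subseteq[\Inf\Ex]=[\R\Inf\Ex]\subseteq[\R\Inf\G\Ex].$$
The converse follows from Proposition~\ref{prop:total} and $\Cons\subseteq\F$.
\end{proof}

\section{The Lattice of Symmetric Requirements}
\label{sec:sym}

For symmetric requirements the criterion reduces to a simple invariant. Write $\F(p,n,a,b)$ if $\F$ permits this confusion matrix. Let $\Nb=\N\cup\{\infty\}$, and order pairs componentwise.

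\begin{definition}
For symmetric $\F$, let $\type(\F)$ be the set of all $(\alpha,\beta)\in\Nb^2$ for which there is an $m$ such that $\F(p,n,a,b)$ holds for all $p,n\geq m$ and all natural numbers $a\leq\alpha$, $b\leq\beta$.
\end{definition}

\begin{theorem}
\label{thm:types}
For symmetric $\F$ and $\G$ we have
$$[\Inf\F\Ex]\subseteq[\Inf\G\Ex]\quad\Leftrightarrow\quad\type(\F)\subseteq\type(\G).$$
The types are exactly the non-empty downward closed subsets of $\Nb^2$. Each of them is the type of a requirement that is both symmetric and positional.
\end{theorem}

\begin{proof}
Every non-empty downward closed subset of $\N^2$ or of $\Nb^2$ is a finite union of products of non-empty initial segments. Indeed, its vertical sections are initial segments that do not increase along a well-order, and the initial segments are well-ordered by inclusion. So there are only finitely many different sections.

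Suppose $\F\preceq\G$, and let $\ell$ witness $(\alpha,\beta)\in\type(\F)$. Take $m\geq\ell$ as in Definition~\ref{def:order} for $\rho=0^\ell1^\ell$. Let $p,n\geq m$, $a\leq\alpha$ and $b\leq\beta$. Extend $\rho$ to a string with $p$ ones and $n$ zeros, and add $a$ positive and $b$ negative data as errors. This pattern is $\F$-tolerated above $\rho$. Hence $\G(p,n,a,b)$, and so $(\alpha,\beta)\in\type(\G)$.

Conversely, suppose $\type(\F)\subseteq\type(\G)$, and let $\rho$ be a string of length $\ell$. Put
$$K=\{(a,b)\in\N^2\mid \F(p,n,a',b')\text{ for all }p,n\geq\ell,\ a'\leq a,\ b'\leq b\}.$$
This set is a finite union of products. Each product consists of the finite pairs below some $(\alpha,\beta)$, which then lies in $\type(\F)$. Hence there is one $m$ such that $\G(p,n,a,b)$ for all $(a,b)\in K$ and $p,n\geq m$. By Dickson's lemma, $\N^2\setminus K$ has finitely many minimal elements. For each such $(a,b)$ choose $p,n\geq\ell$ for which $\F(p,n,a,b)$ fails, and increase $m$ beyond all these $p$ and $n$.

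Consider a pattern that is $\F$-tolerated above $\rho$ and lies beyond an $m$-rich extension of $\rho$. If its pair of error counts were outside $K$, deleting data outside $\dom(\rho)$ would produce one of the chosen forbidden matrices. So the pair is in $K$, and the pattern is in $\G$. This shows $\F\preceq\G$, and Theorem~\ref{thm:main} gives the equivalence.

Types are downward closed and contain $(0,0)$. Given a non-empty downward closed $U\subseteq\Nb^2$, write it as a finite union of products as above. Obtain $U_c\subseteq\N^2$ by simultaneously replacing each factor $\N$ by $[0,c]$ and each factor $\Nb$ by $\N$. Let $\F(p,n,a,b)$ hold if $(a,b)\in U_{p+n}$. Correcting an error increases $p+n$ and decreases $a$ or $b$, so this is a fitting requirement. It is positional because $p+n=|\dom(s)\setminus E|$.

A pair $(\alpha,\beta)$ is in $\type(\F)$ if and only if the finite pairs below it all lie in one $U_c$. These pairs form a directed set, so they then all lie in one of the finitely many products making up $U_c$. This happens for some $c$ exactly if $(\alpha,\beta)\in U$.
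\end{proof}

Thus every symmetric requirement is equivalent to a positional one, and Theorem~\ref{thm:main} also compares symmetric with positional requirements.

For rational $0<\theta<1$ the usual measures have the following types.
$$\begin{array}{lll}
\text{accuracy:}& p+n\geq\theta(p+n+a+b),&\N\times\N;\\
F_1\text{-score:}& 2p\geq\theta(2p+a+b),&\N\times\N;\\
\text{recall:}& p\geq\theta(p+a),&\N\times\Nb;\\
\text{precision:}& p\geq\theta(p+b),&\Nb\times\N.
\end{array}$$
For a computable non-decreasing $g\colon\N\to\N$, let $\Err_g$ permit $(s,E)$ if $|E|\leq g(|\dom(s)|)$.

\begin{corollary}
\label{cor:budget}
The criteria $[\Inf\Err_g\Ex]$ form a chain of order type $\omega+2$. For bounded $g$ the criterion is determined by $\lim g$ and increases strictly with it. All $g$ for which both $g(d)$ and $d-g(d)$ are unbounded above give one and the same criterion. The remaining $g$ give $[\Inf\Ex]$.
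\end{corollary}

\begin{proof}
A finite pair $(a,b)$ is in $\type(\Err_g)$ if and only if $a+b\leq\lim g$. A pair with an infinite coordinate is in it if and only if there is an $m$ with $i\leq g(c+i)$ for all $c\geq2m$ and all $i$. This says that $d-g(d)$ is bounded above. So the types are the sets $\{(a,b)\mid a+b\leq k\}$ for $k\in\N$, and $\N^2$ and $\Nb^2$.
\end{proof}

For instance, a learner that gets merely $\lfloor\sqrt d\rfloor$ of its $d$ examples right can be replaced by one that gets at most $\log(d+1)$ of them wrong. In general it cannot be replaced by one with a constant bound on its errors.

\section{Delayability vs.\ Fit: Order of Presentation and Totality}
\label{sec:order}

\subsection{Consistent Learning from a Curriculum}

In \cite{AKS18} consistent learning from canonical informants is separated from consistent learning from all informants. We can now compare any two curricula.

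\begin{theorem}
\label{thm:orders}
For curricula $\CalA$ and $\CalB$, the inclusion
$$[\Inf_\CalA\Cons\Ex]\subseteq[\Inf_\CalB\Cons\Ex]$$
holds if and only if there is an $m$ such that every member of $\CalB$ containing $[0,m)$ belongs to $\CalA$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal} and Theorem~\ref{thm:main}, the inclusion is equivalent to $\Cons^\CalA\preceq\Cons^\CalB$.

Suppose $m$ is as stated. Let $(s,E)$ be $\Cons^\CalA$-tolerated above some string and lie beyond a string of length at least $m$. If $\dom(s)\in\CalB$, then $\dom(s)\in\CalA$ and hence $E=\varnothing$. So $(s,E)\in\Cons^\CalB$.

Conversely, let $m_0$ witness $\Cons^\CalA\preceq\Cons^\CalB$ for the empty string. Choose $A\in\CalA$ and $m$ with $[0,m_0)\subseteq A\subseteq[0,m)$. Let $D\in\CalB$ contain $[0,m)$, and let $D^\circ\in\CalA$ be the union of all members of $\CalA$ contained in $D$. For any sample $s$ with domain $D$, the pattern $(s,D\setminus D^\circ)$ is $\Cons^\CalA$-tolerated above the empty string. As $A\subseteq D^\circ$, it lies beyond a string of length $m_0$. So it belongs to $\Cons^\CalB$, which means $D=D^\circ\in\CalA$.
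\end{proof}

For two permutations, the condition says that their first $n$ values form the same set for all large $n$. This gives the following rigidity.

\begin{corollary}
For computable permutations $\pi$ and $\pi'$, the criteria $[\Inf_\pi\Cons\Ex]$ and $[\Inf_{\pi'}\Cons\Ex]$ are equal if $\pi(n)=\pi'(n)$ for almost all $n$, and incomparable otherwise.
\end{corollary}

\subsection{Hierarchies for Canonical Informants}

The collapse in Corollary~\ref{cor:budget} disappears when the order is fixed. For rational $\varepsilon$ write $\Err_\varepsilon$ for $\Err_g$ with $g(d)=\lfloor\varepsilon d\rfloor$.

\begin{corollary}
For rationals $0\leq\varepsilon<\varepsilon'<1$ we have
$$[\Inf_\can\Err_\varepsilon\Ex]\subsetneq[\Inf_\can\Err_{\varepsilon'}\Ex].$$
\end{corollary}

\begin{proof}
Let $s$ be a string of length $d$, and let $E$ consist of its last $\lfloor\varepsilon'd\rfloor$ positions. The first $j$ positions contain $\max\{0,\lfloor\varepsilon'd\rfloor-(d-j)\}\leq\varepsilon'j$ errors. So $(s,E)$ is $\Err_{\varepsilon'}^\can$-tolerated above the empty string. For large $d$ it lies beyond an arbitrarily long string and is not in $\Err_\varepsilon^\can$. Apply Lemma~\ref{lem:normal} and Theorem~\ref{thm:main}.
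\end{proof}

The analogues of the results of \cite{AZ08} can be read off in the same way. Errors at exactly the last $\delta+1$ positions of a long string separate delay $\delta+1$ from delay $\delta$. If the $(\delta+1)$st datum from the end must always be fitted, then a tolerated pattern lying beyond $\rho$ has errors only among its last $\delta$ positions. So this weaker demand is equivalent to delay $\delta$.

\subsection{The Two Normal Forms}

A delayable restriction must in particular survive postponing all hypotheses by a fixed number of steps. Hence $\T$ is the only delayable fitting requirement. For if $(s,E)\notin\F$, take a learner whose initial hypothesis has error set $E$ on $s$ and which is consistent afterwards. It satisfies $\F$. Postponed by $|\dom(s)|$ steps, it violates $\F$ on an informant beginning with a listing of $s$.

The next theorem confirms the conjecture of \cite{AKS18} within our family of restrictions. The normal forms hold only for requirements equivalent to the delayable one, and otherwise fail even for collections with a consistent learner.

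\begin{theorem}
\label{thm:delay}
Let $\G$ be positional or symmetric. Exactly one of the following holds.
\begin{enumerate}
\item For every curriculum $\CalA$,
$$[\R\Inf\G\Ex]=[\Inf\G\Ex]=[\Inf_\CalA\G\Ex]=[\Inf\Ex].$$
\item $[\Inf\Cons\Ex]\not\subseteq[\R\Inf\G\Ex]$, and there is a computable permutation $\pi$ with $[\R\Inf_\pi\Cons\Ex]\not\subseteq[\Inf\G\Ex]$. In particular,
$$[\R\Inf\G\Ex]\subsetneq[\Inf\G\Ex]\subsetneq[\Inf_\pi\G\Ex].$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:types} we may assume that $\G$ is positional. The criteria in (i) increase from left to right, the last inclusion holding by Lemma~\ref{lem:normal}. If $\T\preceq\G$, they coincide by Theorem~\ref{thm:main}.

Let $\T\not\preceq\G$. The first claim in (ii) is Proposition~\ref{prop:total}. For the second, let $n_0=0$. Given $n_k$, search for a pattern $(s_k,E_k)\notin\G$ beyond a string of length $n_k$. Put $y_k=\max(\dom(s_k))+1$ and $n_{k+1}=y_k+1$. Let $\pi$ list the intervals $[n_k,n_{k+1})$ one after another, each beginning with $y_k$ and continuing in increasing order. A member of the curriculum $\pi$ that is contained in $\dom(s_k)$ omits $y_k$, and so is contained in $[0,n_k)$. Hence every $(s_k,E_k)$ is $\Cons^\pi$-tolerated above the empty string. Thus $\Cons^\pi\not\preceq\G$, and Proposition~\ref{prop:sep} applies.
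\end{proof}

\section{Conservative Learning}
\label{sec:conv}

A fitting requirement says when a hypothesis has to be abandoned, and conservativeness says when it has to be kept. We determine for which label-blind requirements the second demand can be added at no cost.

\subsection{Consistent Learners}

\begin{proposition}
\label{prop:consconv}
We have $[\Inf\Cons\Ex]=[\Inf\Cons\Conv\SDec\Ex]$.
\end{proposition}

\begin{proof}
Let $M$ be a normal $\Cons$-learner for $\CalL$. For a string $\rho$ with $M(\rho)=h$ and a number $x\geq|\rho|$, search in parallel for the following events.
\begin{itemize}
\item[\emph{In:}] $x$ appears in $W_h$, or $M(\rho\cup\{(x,0)\})$ halts with a value other than $h$.
\item[\emph{Out:}] $M(\rho\cup\{(x,1)\})$ halts with a value other than $h$.
\end{itemize}
Let $X_\rho$ consist of $\ps(\rho)$ and all $x\geq|\rho|$ for which \emph{In} is the first event found. An index for $X_\rho$ can be computed from $\rho$. If $\rho$ is a lock on $L$, then $X_\rho=L$: for $x\in L$ only \emph{In} occurs, and for $x\notin L$ it does not occur.

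Given a sample $\rho\cup\{(x,b)\}$ of any member of $\CalL$, we can compute $X_\rho(x)$. Run $M$ on this sample. If the value differs from $h$, one of the events occurs. If it equals $h$ and $b=1$, then $x\in W_h$, so again an event occurs. In these cases we wait for the first event. If the value equals $h$ and $b=0$, then $x\notin W_h$ and \emph{In} never occurs. Consequently, for samples $s$ of members of $\CalL$ and strings $\rho\ext s$, we can decide whether $s\ext X_\rho$.

Now use identification by enumeration \cite{Gol67}, with a fixed list of all finite sets and all strings. The new learner keeps its hypothesis while it is consistent with the current sample $s$. Initially, and whenever it is not, the learner moves to the first entry that is either a finite set consistent with $s$ or a string $\rho$ with $\rho\ext s\ext X_\rho$. It conjectures that finite set or $X_\rho$, respectively.

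This learner is consistent and conservative. It is strongly decisive because an abandoned set contradicts the data forever. Once $s$ extends a lock $\rho$ on the target, every move leads to $\rho$ or to an earlier entry. So the learner converges, and by consistency its limit is correct.
\end{proof}

\subsection{Unrestricted Learners}

\begin{proposition}
\label{prop:counter}
Let $\CalK$ consist of all finite sets and all non-empty recursive sets $L$ with $W_{\min(L)}=L$ that contain $x$ or $x+1$ for every $x\geq\min(L)$. Then $\CalK\in[\Inf\Ex]$. However, every learner that $\Ex$-learns $\CalK$ from canonical informants abandons, on some finite set, a correct index for that set.

In particular, $\CalK$ lies neither in $[\Inf\Conv\Ex]$ nor in $[\Inf\SDec\Ex]$.
\end{proposition}

\begin{proof}
On a string $0^e1w$ in which $w$ has no two consecutive zeros, conjecture $e$. On every other string $\sigma$ conjecture $\ind(\ps(\sigma))$. This learns $\CalK$ from canonical informants, so $\CalK\in[\Inf\Ex]$ by Lemma~\ref{lem:normal}.

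Suppose $N$ learns $\CalK$ from canonical informants and never abandons a correct index on a finite set. Then $N$ is defined on all strings. For every finite set $D$ and string $\sigma\ext D$ we have
\begin{equation}
\label{eq:confirm}
W_{N(\sigma)}\neq D\quad\Leftrightarrow\quad\exists n>|\sigma|\colon N(D[n])\neq N(\sigma).
\end{equation}
So such an inequality, if true, can be \emph{confirmed} by a search.

By Kleene's recursion theorem there is an $e$ such that $W_e$ is enumerated in stages as follows, starting with $\sigma_0=0^e1$. At the beginning of stage $i$ the string $\sigma=\sigma_i$ ends in $1$, and exactly $\ps(\sigma)$ has been enumerated. Put $X=W_{N(\sigma)}$ and $D_j=\ps(\sigma1^j)$. The stage consists of rounds $j=0,1,\ldots$. At the beginning of round $j$ exactly $D_j$ has been enumerated.
\begin{enumerate}[label=(\arabic*)]
\item If $N(\sigma1^j)\neq N(\sigma)$, end the stage with $\sigma_{i+1}=\sigma1^j$.
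\item If $D_1\subseteq W^j_{N(\sigma)}$, wait for some $y\in X\setminus D_j$ and go to step (4).
\item Otherwise wait until either some $y\in X\setminus D_j$ appears, or $X\neq D$ is confirmed for all $D$ with $D_1\subseteq D\subseteq D_{j+1}$ and $D\not\subseteq D_j$. In the first case go to step (4). In the second enumerate $D_{j+1}$ and start the next round.
\item Let $Y=(\ps(\sigma)\cup[|\sigma|,\infty))\setminus\{y\}$. For successive $n>\max\{y,|\sigma|+j\}+1$, enumerate $\ps(Y[n])$ and test whether $N(Y[n])\neq N(\sigma)$. At the first success end the stage with $\sigma_{i+1}=Y[n]$.
\end{enumerate}
Each stage adds at most one zero, and that zero stands between two ones.

Every wait in steps (2) and (3) ends. This is clear if $X\not\subseteq D_j$, so let $X\subseteq D_j$. In step (3), all sets $D$ considered then differ from $X$, and \eqref{eq:confirm} applies. In step (2) we would have $D_1\subseteq X\subseteq D_j$. Then $X\subseteq D_{j'+1}$ and $X\not\subseteq D_{j'}$ for some $j'<j$. So round $j'$ would have confirmed $X\neq X$, which is impossible.

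Every stage ends as well. If step (4) ran forever, then $W_e=Y\in\CalK$, and $N$ would converge on $Y$ to an index for $X$, although $y\in X\setminus Y$. If there were infinitely many rounds, then $W_e=\bigcup_jD_j\in\CalK$, and $N$ would converge on this set to $N(\sigma)$. Then $D_1\subseteq X$, so some round would leave through step (2), a contradiction.

Hence the $\sigma_i$ form a computable strictly increasing sequence of initial strings of $W_e$. So $W_e$ is recursive and lies in $\CalK$. But $N(\sigma_{i+1})\neq N(\sigma_i)$ for all $i$, and $N$ does not learn $W_e$.
\end{proof}

Thus the equality $[\Inf\Ex]=[\Inf\Conv\SDec\Ex]$ in \cite[Section~4.2]{AKS18} is false. The gap is in the last displayed chain of its proof. There the data are an initial segment of the characteristic sequence of a finite set $A$, and $A$ is an initial subset of an approximation $W$ to the hypothesis. It is concluded that the data are an initial segment of the characteristic sequence of $W$. This can fail when the data extend beyond $\max(A)$.

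\subsection{Completing the Picture of Conservative Learning}

\begin{theorem}
\label{thm:conv}
For every label-blind fitting requirement $\F$,
$$[\Inf\Conv\F\Ex]=[\Inf\F\Ex]\quad\Leftrightarrow\quad[\Inf\F\Ex]=[\Inf\Cons\Ex].$$
\end{theorem}

\begin{proof}
The implication from right to left follows from Proposition~\ref{prop:consconv} and $\Cons\subseteq\F$. For the other one, by Theorem~\ref{thm:main}, assume $\F\not\preceq\Cons$, as witnessed by a string of length $\ell$. As $\F$ is label-blind, we write patterns as $(D,E)$, where $D$ is the domain. For $m\geq\ell$ define the decidable set
$$Z_m=\{x\geq m\mid (D\cup\{x\},\{x\})\in\F\text{ whenever }[0,\ell)\subseteq D\subseteq[0,m)\}.$$
For each $m$ there is a tolerated pattern with non-empty error set beyond a string of length $m$, and its errors belong to $Z_m$. So no $Z_m$ is empty. Since $Z_{m+1}\subseteq Z_m\subseteq[m,\infty)$, all $Z_m$ are infinite.

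\medskip
\emph{Case 1: for some $m\geq\ell$, all patterns $(D,E)$ with $[0,m)\subseteq D$ and $E\subseteq Z_m$ are in $\F$.}

Let $z$ enumerate $Z_m$ in increasing order, and let $\CalL=\{z(L)\mid L\in\CalK\}$. An $\F$-learner for $\CalL$ conjectures its positive data until it has seen all of $[0,m)$. Afterwards it runs a normal learner for $\CalK$ on the data in $Z_m$, translated by $z^{-1}$, and conjectures the image of the hypothesis under $z$. All its errors lie in $Z_m$.

Suppose $N$ learns $\CalL$ conservatively. Choose a computable $q$ such that $W_{q(h)}=z^{-1}(W_h)$ if $W_h\subseteq Z_m$, and $W_{q(h)}=\N$ otherwise. On a string $\sigma$, run $N$ on the string $z(\ps(\sigma))[z(|\sigma|)]$ and apply $q$ to the result. This learns $\CalK$ from canonical informants. If the hypothesis is correct for a finite target $D$, then the hypothesis of $N$ is correct for $z(D)$ and is never changed. This contradicts Proposition~\ref{prop:counter}.

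\medskip
\emph{Case 2: for every $m\geq\ell$ there is a pattern $(D,E)\notin\F$ with $[0,m)\subseteq D$ and $E\subseteq Z_m$.}

Such a pattern can be found from $m$ by search. Let $N$ be the $e$th learner in an effective enumeration of all learners, and write $N(s)$ for its output on the increasing listing of $s$. We enumerate a language $L_e$ in stages. Along the way every number is declared either \emph{ordinary}, with a label that is final, or \emph{special}. Initially the positions of $\tau_0=0^{\ell+e}1$ are ordinary with these labels. At each step of every wait, the least undeclared number is declared ordinary with label $0$.

Stage $k$ starts with the string $\tau_k$ of all labels fixed so far.
\begin{enumerate}[label=(\arabic*)]
\item Wait for an $n\geq|\tau_k|$ such that $h=N(\ps(\tau_k)[n])$ is defined and $\ps(\tau_k)\subseteq W_h$. Declare further ordinary zeros until $[0,n)$ is covered. Let $\tau$ be the string of all labels fixed so far, and let $m=|\tau|$.
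\item Find $(D,E)$ for $m$, and declare the elements of $C=D\setminus[0,m)$ special. Let $s$ extend $\tau$ by the label $0$ on $C$. Wait for $N(\tau)$ and $N(s)$.
\item Distinguish three cases.
\begin{enumerate}[label=(\alph*)]
\item If $N(\tau)\neq h$, enumerate $E$.
\item If $N(\tau)=h\neq N(s)$, wait for some $y\in W_h\cap\ngt(s)$ and enumerate $C\setminus\{y\}$.
\item If $N(\tau)=h=N(s)$, enumerate $E$. With $L'$ the set enumerated so far, wait for an $n'>m$ such that $N(L'[n'])$ halts with a value other than $h$.
\end{enumerate}
\item Declare further ordinary zeros until the declared numbers form an initial segment of $\N$, which in case (3c) covers $[0,n')$. The characteristic function of the set enumerated so far, restricted to this segment, is $\tau_{k+1}$.
\end{enumerate}
Put $L_e$ into $\CalL$ if all stages end, or if the construction waits forever in (1) or (3c). If it waits forever in (2), (3b) or (3c), put $V_e=\N\setminus\ngt(s)$ into $\CalL$, where $s$ is the sample of the last stage.

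\smallskip
\emph{An $\F$-learner for $\CalL$.} Until the sample $u$ extends some $0^{\ell+e}1$, conjecture $\ps(u)$. From then on, run the construction for $e$ until all of $\dom(u)$ is declared. Raise an \emph{alarm} if $u$ contradicts the label of an ordinary number, or if, for some stage, $\ngt(u)$ contains two elements of $C$, at least one of them in $E$. In case of an alarm output a canonical index for $\N\setminus\ngt(u)$, and otherwise a fixed index for $L_e$.

If $L_e$ was put into $\CalL$, then for every declared set $C$ it contains $E$ or all but at most one element of $C$. So its samples raise no alarm, and it is learned without errors.

If $V_e$ was put into $\CalL$, all numbers outside the set $D$ of the last stage are ordinary zeros but belong to $V_e$. So an alarm is eventually raised, after which the learner is consistent and converges. Without an alarm we have $\dom(u)\subseteq D$, and all errors lie in $C\cap L_e\subseteq E$. If there is an error $x$, then $x$ is the only element of $C$ in $\dom(u)$. This error is permitted because $x\in Z_m$ and $[0,\ell)\subseteq\dom(u)$.

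\smallskip
\emph{There is no conservative $\F$-learner.} Suppose the $e$th learner $N$ is one. The construction cannot wait forever in (1), as $N$ would then learn $L_e=\ps(\tau_k)$. It cannot wait forever in (2), as $\tau$ and $s$ would be samples of $V_e\in\CalL$. If it waited forever in (3b), then $W_h$ would be consistent with $s$, so $N$ would not be conservative on $V_e$. If it waited forever in (3c), then $N$ would converge to $h$ on $L_e\in\CalL$. Hence $W_h=L_e$, and $N$ would have the forbidden error set $E$ on the sample $s$ of $V_e$.

So all stages end and $L_e\in\CalL$. In every sufficiently late stage, $h=N(\tau)$ is the final, correct hypothesis of $N$ on the canonical informant for $L_e$. But case (3b) produces an element of $W_h\setminus L_e$, and case (3c) produces a later mind change. This contradiction completes the proof.
\end{proof}

For example, conservativeness is free for consistent learners, but becomes a restriction as soon as a single training error is allowed.

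\section{Learning Recursive Functions}
\label{sec:fn}

In \cite{AKS18} it is asked whether delayability is the right assumption for transferring results between function learning and learning from informant. For the map of label-blind requirements it is not needed.

Let samples now take values in $\N$, and let the errors of a program $h$ on $s$ be the $x\in\dom(s)$ for which $\varphi_h(x)$ is undefined or differs from $s(x)$. For label-blind $\F$, let $[\Fn\F\Ex]$ consist of the classes of total recursive functions that are $\Ex$-learnable from all enumerations of their graphs while satisfying $\F$.

\begin{theorem}
For label-blind $\F$ and $\G$ we have
$$[\Fn\F\Ex]\subseteq[\Fn\G\Ex]\quad\Leftrightarrow\quad[\Inf\F\Ex]\subseteq[\Inf\G\Ex],$$
and likewise for total learners.
\end{theorem}

\begin{proof}
We show that the left side is equivalent to $\F\preceq\G$. In its form with long strings, this relation mentions only domains and error sets. The proof of Lemma~\ref{lem:normal} does not use that labels are binary. In the proof of Proposition~\ref{prop:sim}, replace the finite and cofinite sets by the functions of finite support, and let the hypothesis of $(\rho,\tau)$ be $\varphi_{M(\rho)}$ overwritten by $\tau$. A lock $\rho$ and a sufficiently long initial string $\tau$ of the target form a permanent candidate.

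In the proof of Proposition~\ref{prop:sep}, use characteristic functions. If there is a last block $B_k$ for $e$, keep only $V_{e,k}$ for this $e$, and let the program conjectured for $L_e$ diverge on $E_k$. All programs are then obtained effectively, and those for members of the class are total. The only new errors lie in $E_k$, and they occur only when $j=k$. So both verifications apply unchanged.
\end{proof}

\section{Further Research}

Proposition~\ref{prop:sim} holds for all fitting requirements, but its converse needs some assumption. Let $\G$ demand consistency only on samples of $2\N$. Then $\T\not\preceq\G$, although any learner can meet $\G$ by conjecturing $2\N$ until this is contradicted. We do not know a characterization for requirements that depend on positions and on all labels at once.

We have imposed requirements only on samples of the languages to be learned. If they are imposed on all samples, a learner can also be tested on invented data, and a different criterion is to be expected.

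Finally, the simulation in Proposition~\ref{prop:sim} runs the given learner on all subsamples. It would be interesting to know which of the collapses in Section~\ref{sec:sym} survive when hypotheses have to be computed in polynomial time.

\end{document}
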